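\documentclass[11pt]{article}
\usepackage{times}
\usepackage{latexsym}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\begin{center}
{\Large\textbf{Power/Time Tradeoffs for Shortest Paths in Mazes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3in}

\centerline{\textbf{Abstract}}
\medskip

\noindent
We consider finding the exact length of a shortest path through an $n \times n$ maze on a mesh-connected computer, where randomization is allowed and only $s$ processors may be active at once.
We show that no algorithm has both time $O(n)$ and energy $n^{2+o(1)}$, though either can be achieved alone.
More precisely, the energy needed to finish in time $rn$ is $n^{2+\Theta(1/r)}$, for $r$ between a large constant and a small multiple of $\sqrt{\log n/\log\log n}$.
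For peak power $s \leq n^2$ the optimal time is $\Theta(n\log n/\log(s/n))$ above a threshold of the form $n^{1+o(1)}$, and $n^{2+o(1)}/s$ below it.
This answers a question of Stout to within a constant factor in the first range, and to within a factor of $n^{o(1)}$ in the second.
\bigskip

\section{Introduction}

On a mesh of $n \times n$ small processors, most image problems face two obvious limits.
It takes $\Omega(n)$ time for information to cross the mesh, and $\Omega(n^2)$ energy to inspect the image.
Classical mesh algorithms reach the first limit by keeping every processor on, spending $\Theta(n^3)$ energy.
Stout~\cite{Stout22} showed that for many image problems both limits can be reached together, or nearly so.
For example, whether a maze has a path from start to stop can be decided in $O(n)$ time with peak power $n \log n$.
He left open the power/time tradeoff for finding a \textit{shortest} path, including the case of one active processor.
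A fully powered mesh finds one in $\Theta(n)$ time~\cite{MS85}, and simulating this with peak power $s$ takes $O(n^3/s)$ time.
We know of no better published bound.

Here it is shown that shortest paths have a tradeoff of a different kind.
Energy $n^{2+o(1)}$ suffices if time $n^{1+o(1)}$ is allowed, but every algorithm taking $O(n)$ time needs polynomially more energy than this, and the exponent depends on the constant in the running time.
Within the range given in the abstract, time $rn$ corresponds to energy $n^{2+\Theta(1/r)}$.
The lower bound applies to randomized algorithms, and the matching algorithm is randomized.
The usual energy lower bounds, such as those for sorting~\cite{Spatial,Stout22}, count data that must be moved however much time is available.
For mazes the extra energy is needed only because time is short.

Communication lower bounds have been used for other planar graph problems~\cite{ACK20}, and encoding a matrix in the distances of a grid goes back to~\cite{AD16,GPPR04}.
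Our hard problem is a relative of pointer chasing~\cite{NW93} and its hidden variant~\cite{AssadiCK19}.
The difficulty is that we need much more communication than there are corridors between the two sides of the maze, while planarity prevents corridors from being permuted.

The algorithm obtains exact distances from approximate ones by scaling, as in~\cite{Gabow85,KS97,RHMGZ23}, and uses compact approximations of planar distances, in the spirit of~\cite{KS98,Thorup04}.
The closest recent work combines these ideas in the CONGEST model~\cite{LTY26,Senge26}, which charges for neither energy nor local computation and does not limit memory.
On a mesh, both building the approximations and searching them require different methods.

Section~\ref{sec:fund} gives the model.
Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} gives the algorithm.
These two sections are independent and each has its own notation.
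Section~\ref{sec:power} restates the results in terms of peak power, and Section~\ref{sec:final} discusses what remains open.

\section{Fundamentals} \label{sec:fund}

We use the model of~\cite{Stout22}.
There are $n \times n$ processors, $n$ a sufficiently large power of 2, each holding a fixed number of words of $O(\log n)$ bits.
In one step an \textit{active} processor can operate on its words, draw a random word, see which neighbors are active, and activate a neighbor or send it a word.
Inactive processors do nothing.
The \textit{peak power} is the largest number of processors active in one step, and the \textit{energy} is the sum of these numbers over all steps.
All time and energy bounds are worst-case.

A \textit{maze} is an image, stored one pixel per processor, in which each pixel is open or a wall.
Paths move between open pixels sharing an edge.
The \textit{shortest path problem} is to deliver to a corner processor the length of a shortest path between given start and stop pixels.

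We write $[a]$ for $\{0,\ldots,a-1\}$, and $\tO$ hides factors of $\log^{O(1)} n$.
\textit{High probability} means $1-n^{-C}$ for any desired constant $C$.
A matrix $A$ is \textit{Monge} if
\[ A(i,j)+A(i',j') \leq A(i,j')+A(i',j) \qquad \mbox{whenever } i \leq i',\ j \leq j'. \]
It suffices to check this for adjacent rows and columns.
Adding a function of the row alone, or of the column alone, preserves the property.

\subsection{Squirrels and Costs}

Following~\cite{Stout22}, activity is pictured as being carried by $s$ \textit{squirrels} that walk through the mesh holding a few words each.
We say that a computation has \textit{cost} $(T,E)$ if, for every $s$, it can be done by $s$ squirrels in $O(T+E/s)$ time.
Our algorithm is made of three kinds of operations.
\begin{enumerate}
\item Simulating $t \geq a$ steps of a fully powered $a \times a$ mesh, each squirrel scanning its own subsquare, costs $(t,ta^2)$~\cite{Stout22}.
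Hence sorting, scans, and random access reads and writes~\cite{MS96} on $w$ words packed in a square cost $(\sqrt{w},w^{3/2})$.
\item Carrying $w$ words a distance $O(a)$ along congestion-free routes costs $(a,wa)$.
\item Sweeping the rows or columns of an $a \times a$ square costs $(a,a^2)$.
\end{enumerate}
Between operations the squirrels regroup, in time proportional to the side of the square they are working in.
Costs of consecutive computations add.
When the same computation is run in all subsquares of a partition the squirrels are divided evenly, and only the second components add.

\section{A Lower Bound on Energy} \label{sec:lower}

\begin{theorem} \label{thm:lower}
There is a constant $c>0$ such that, for $1 \leq r \leq c\sqrt{\log n}$, any algorithm solving the shortest path problem in time $rn$, with error probability at most $1/3$, uses energy at least $n^{2+c/r}$.
This holds even if processors have unlimited memory and computing ability.
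\end{theorem}

The proof occupies this section.
We give a problem that needs many queries if they are made in few rounds, express it by Monge matrices divided between two parties, Alice and Bob, and draw the matrices on opposite sides of a maze.

Let $\rho$ be an integer that is a sufficiently large constant times $r$, let $R=2\rho+1$, and let $K$ be the largest power of 2 not exceeding $n^{1/(100R)}$.
Let $b$ be a sufficiently large constant multiple of $\log n$, and put
\[ D=4b+1, \quad k=5(2b+1)\log_2 K, \quad J=4^RkK, \quad m=DJ, \quad Q=K^6. \]
If $c$ is small enough then
\begin{equation} \label{eq:small}
16^Rk^2D \leq K^{1/10}.
\end{equation}

\subsection{Hidden Keys}

An instance consists of tables $F_\ell, G_\ell : [K]\times[J] \rightarrow [K^5]$, one pair for each \textit{level} $\ell \in [R]$.
Given \textit{keys} $x_0=0$ and $x_1,\ldots,x_R \in [K]$, define shifts by
$\delta_{-1}=\delta_0=0$ and $\delta_\ell=4\delta_{\ell-1}+kx_\ell$.
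Note that $1+2\delta_{R-1}<J$.
The instance is \textit{valid} if there are keys for which
\begin{equation} \label{eq:valid}
G_\ell(x_\ell,\,j+\delta_\ell) = F_\ell(x_\ell,\,j)+x_{\ell+1}\,j
\qquad (\ell \in [R],\ 0 \leq j < J-\delta_\ell).
\end{equation}
The two entries in such an equation are called \textit{partners}.
Taking $j=1$ shows that a valid instance determines its keys.
Its \textit{answer} is $x_R \bmod 2$.

\begin{proposition} \label{prop:query}
Suppose a randomized algorithm reads at most $q$ table entries, in $\rho$ rounds of simultaneous queries, and for any $N$ valid instances finds the sum modulo 2 of their answers with probability at least $0.6$.
Then $q=\Omega(NK^{3/2}/\rho)$.
\end{proposition}
\textit{Proof:\,}
Choose the keys uniformly, and then choose the tables uniformly subject to (\ref{eq:valid}) holding modulo $K^5$.
The result is valid unless some sum wraps around, which has probability at most $RJ \cdot KJ/K^5=o(1)$.

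First consider a deterministic algorithm making at most $q'$ queries to one such instance.
Given the keys, we can generate the replies as they are needed: a new entry is uniform unless its partner has been revealed, in which case it is forced.
Modify this process so that in round $i=1,\ldots,\rho$ new entries at levels $\ell \geq 2i$ are always uniform.
The two processes agree unless, for some $i$, two partners at a level $\ell \geq 2i$ have both been queried by the end of round $i$.

In the modified process the replies through round $i-1$ use only $x_0,\ldots,x_{2i-2}$.
Hence the queries through round $i$ are independent of the later keys.
Fix these queries and a level $\ell \geq 2i$, and suppose $q_{\ell,x}$ of them lie in row $x$ of that level.
Fix all keys other than $x_{\ell-1}$, with $x_\ell=x$.
At most $q_{\ell,x}^2$ values of $\delta_\ell$ make two queried entries partners, and $\delta_\ell$ is a one-to-one function of the uniform key $x_{\ell-1}$.
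So partners are found with probability at most
$\min(1,q_{\ell,x}^2/K) \leq q_{\ell,x}/\sqrt{K}$.
Averaging over $x$, and summing over $\ell$ and $i$, the processes differ with probability at most $\rho q'/K^{3/2}$.
The modified process never uses $x_R$, so the algorithm is correct with probability at most $1/2+\rho q'/K^{3/2}$.
By averaging, this also holds for randomized algorithms.

Now take the algorithm for $N$ instances.
Put a given random instance in a random one of the $N$ positions, and fill the others with independent samples conditioned on validity.
Conditioned on its own validity, the given instance receives at most $q/N$ queries in expectation.
Stopping if it receives more than $100q/N$, we find its answer with probability at least $0.59-o(1)$.
The previous paragraph gives the result.
$\Box$

\subsection{Chains of Monge Matrices}

From now on each bit of each table entry is the inner product, modulo 2, of a $b$-bit string held by Alice and a $b$-bit string held by Bob.

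A \textit{position} is an integer $p=Dj+y$ with \textit{lane} $j \in [J]$ and \textit{offset} $|y| \leq 2b$.
The positions are $m$ consecutive integers.
A \textit{chain} is a sequence of integer Monge matrices $A_0,A_1,\ldots$ indexed by positions, each matrix depending on the strings of only one party.
A \textit{route} is a sequence of positions $p_0,p_1,\ldots$, and its \textit{weight} is $\sum_i A_i(p_i,p_{i+1})$.

We first build a chain of $k$ matrices, the \textit{reader} of $\sigma T$, where $T$ is a table and $\sigma=\pm1$.
It acts like a spring: when its ends are pulled apart with a force corresponding to $x$, the best routes advance $x$ lanes per step and read row $x$ of $T$.
Thus all $K$ rows share the same positions.

For each step $i \in [k]$ and integer $x$ we define a map $f_{i,x}$ on positions, which changes only offsets.
In lane $j$ it refers to the entry $T(x,j-ix)$, with all strings taken to be zero if there is no such entry.
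Each of the $5\log_2K$ bits of the entry is given $2b+1$ consecutive steps.
Suppose the bit of value $2^a$ has strings $\alpha$ and $\beta$.
For each $t=1,\ldots,b$ there are two steps,
\[ y \mapsto \min(y+\alpha_t,2b) \qquad \mbox{and then} \qquad
   y \mapsto 2\lfloor \min(y+\beta_t,2b)/2 \rfloor . \]
The last step for this bit is $y \mapsto 0$, and it has a \textit{toll} $u_i(p)=2^a(\lfloor y/2\rfloor \bmod 2)$.
Other steps have toll 0.
Starting from $y=0$, the first $2b$ steps lead to $y=2\sum_t\alpha_t\beta_t$, so the toll is $2^a$ times the bit.
Every $f_{i,x}$ is nondecreasing and moves positions by at most $2b$.
The tolls along any route total less than $K^5$.

Let $\xi(e)$ be the integer nearest $e/D$, and let $\psi(e)=\max_x\,(2xe-Dx^2)$, the maximum being over the integers.
Since $D$ is odd, the maximum is attained only at $x=\xi(e)$.
Also $\psi \geq 0$ and $\psi(e+1)-\psi(e)=\xi(e)+\xi(e+1)$.
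The matrices of the reader are
\[ A_i(p,q)=Q^2\psi(q-p)+Q\,\bigl(q-Dx-f_{i,x}(p)\bigr)^2+\sigma u_i(p),
   \qquad \mbox{where } x=\xi(q-p), \]
with an extra $Q$ added to $A_0(p,q)$ if $p$ has nonzero offset.

To see that $A_i$ is Monge, take rows $p,p+1$ and columns $q,q+1$, and let $e=q-p$.
The first term satisfies the required inequality with slack $Q^2(\xi(e+1)-\xi(e-1))$.
If the slack is zero then all four entries use the same $x$, and the second term is Monge because $f_{i,x}$ is nondecreasing.
Otherwise the slack is at least $Q^2 \geq 2QD^2$, which suffices since the second term lies between 0 and $QD^2$.
The remaining terms depend only on $p$.

For $x \in [K]$, call a route through the reader \textit{$x$-proper} if it starts at offset 0 and $p_{i+1}=f_{i,x}(p_i)+Dx$ for all $i$.
Such a route has $\xi(p_{i+1}-p_i)=x$ throughout.
If it starts in lane $j$ then it ends at offset 0 of lane $j+kx$, and its tolls total $T(x,j)$.
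For any route,
\begin{equation} \label{eq:reader}
\mbox{weight}-Q^2\bigl(2x(p_k-p_0)-kDx^2\bigr)\
\begin{cases}
=\sigma T(x,j) & \mbox{if it is $x$-proper from lane $j$,}\\
\geq Q-K^5 & \mbox{if it is not $x$-proper.}
\end{cases}
\end{equation}
Indeed, the subtraction replaces each $\psi(e)$ by $\psi(e)-2xe+Dx^2$, a nonnegative integer that vanishes only if $\xi(e)=x$.
All terms other than the tolls are then nonnegative multiples of $Q$, and they all vanish exactly for $x$-proper routes.

It remains to supply the force for the key $x_\ell$, which neither party knows.
By (\ref{eq:valid}), reading two partners at the previous level gives a weight linear in the lane, with slope $x_\ell$, and this is just such a force.
Let $\mu=2DQ^2$.
Define $B_0(\sigma T)$ to be the reader of $\sigma T$, and for $\ell \geq 1$ define $B_\ell(\sigma T)$ to be the concatenation
\[ \mu B_{\ell-1}(-F_{\ell-1}),\ \ \mu B_{\ell-1}(G_{\ell-1}),\ \ \mbox{reader of } \sigma T,\ \
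   \mu B_{\ell-1}(F_{\ell-1}),\ \ \mu B_{\ell-1}(-G_{\ell-1}), \]
where $\mu$ multiplies every entry.
A route through $B_\ell$ is \textit{proper} if it is $x_\ell$-proper in the reader and, when $\ell \geq 1$, proper in the four subchains.
It then goes from offset 0 of a lane $j$ to offset 0 of lane $j+\delta_\ell$.

\begin{proposition} \label{prop:chain}
For a valid instance there are even integers $\gamma_\ell$, depending only on the keys, such that a proper route through $B_\ell(\sigma T)$ from lane $j$ has weight $\gamma_\ell+\sigma T(x_\ell,\,j+2\delta_{\ell-1})$, and every improper route has weight at least $\gamma_\ell+Q-K^5$.
\end{proposition}
\textit{Proof:\,}
For $\ell=0$ this is (\ref{eq:reader}) with $x=0$ and $\gamma_0=0$.
For $\ell \geq 1$ put
\[ \gamma_\ell=\mu(4\gamma_{\ell-1}-2x_\ell\delta_{\ell-1})-Q^2kDx_\ell^2 \ \leq\ 4\mu\gamma_{\ell-1}. \]
A route that is improper in some subchain has weight at least
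$\mu(4\gamma_{\ell-1}+Q-4K^5)-K^5 \geq \gamma_\ell+Q-K^5$.

Otherwise it enters the reader at $p_0=Dj'$, where $j'=j+2\delta_{\ell-1}$, and leaves it at $p_k=Dj''$ for some $j''$.
By induction and (\ref{eq:valid}), the four subchains contribute
\[ \mu\bigl(4\gamma_{\ell-1}+x_\ell(j+2\delta_{\ell-2})-x_\ell(j''+2\delta_{\ell-2})\bigr)
   =\gamma_\ell-Q^2\bigl(2x_\ell(p_k-p_0)-kDx_\ell^2\bigr). \]
Now apply (\ref{eq:reader}) with $x=x_\ell$.
$\Box$
\medskip

The \textit{chain of the instance} is $B_{R-1}(-F_{R-1})$, then $B_{R-1}(G_{R-1})$, then a zero matrix.
Its \textit{value} is the least weight of a route from position $D$ to position $D$.
The route that is proper in both parts exists, since $1+2\delta_{R-1}<J$, and has weight $2\gamma_{R-1}+x_R(1+2\delta_{R-2})$.
All other routes have weight at least $2\gamma_{R-1}+Q-2K^5$, which is larger.
Therefore \textit{the parity of the value is the answer of the instance}.

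The chain has $L \leq 4^Rk$ matrices, so $Lm \leq K^{1.1}$ by (\ref{eq:small}).
Entries of a reader have magnitude at most $K^{15}$, and $\mu \leq K^{13}$, so all entries have magnitude at most $W=K^{15R} \leq n^{0.15}$.

\subsection{Drawing the Maze}

\begin{proposition} \label{prop:maze}
For some $N=\Omega(n/K^{1.1})$, the chains of any $N$ instances can be drawn as an $n \times n$ maze in which Alice's strings affect only the left quarter and Bob's only the right quarter.
The shortest path length is a fixed number plus twice the sum of the values of the chains.
\end{proposition}
\textit{Proof:\,}
Take one matrix $A$, with rows and columns renumbered $1,\ldots,m$.
Form a grid with edges $(p,q)\rightarrow(p,q+1)$ of weight 0 and $(p,q)\rightarrow(p-1,q)$ of weight $A(p,q)-A(p-1,q)$.
Input $p$ enters at $(p,1)$ with weight 0, and output $q$ leaves from $(1,q)$ with weight $A(1,q)$.
Since $A$ is Monge, $A(p,q)-A(p-1,q)$ is nonincreasing in $q$.
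So a lightest path from input $p$ to output $q$ turns only at $(p,q)$, and its weight is $A(p,q)$.

Place $(p,q)$ in layer $q-p$ at height $p+q$.
Extend the inputs horizontally back to layer $-m$, and the outputs forward to layer $m$.
Edges now join consecutive layers, change height by at most 1, and do not cross.
Add $2W$ to all weights, putting them in $[0,4W]$ and changing all input-output paths equally.

Draw the layers $\Gamma=100mLW$ columns apart, with a vertex of height $a$ as a horizontal bar of 3 pixels in row $8a$.
An edge from height $a$ to height $a'$ is a corridor that goes vertically from the right end of the first bar to row $4(a+a')$, along that row, and vertically to the left end of the second bar.
A detour through the adjacent row lengthens a corridor by 2 and uses 4 columns.
Using detours, give an edge of weight $w$ the length $\Gamma+4+2w$, counting one bar.
This drawing has height $O(m)$ and width $O(m\Gamma)=o(n)$.

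Now run a ribbon of $m$ parallel corridors back and forth across the image, each pass using $O(m)$ rows.
There is room for $NL$ passes, with $N=\Omega(n/(Lm))$.
Each pass contains the drawing of one matrix, in the left quarter if it is Alice's and in the right quarter if it is Bob's, rotated by $180^\circ$ on leftward passes.
The turns make the corridors between consecutive drawings differ in length by even amounts of size $O(m)$, which we equalize with fixed detours.
Before and after each chain only the corridor of position $D$ is kept.
The start and stop are the ends of the ribbon.

A path must pass through the chains in order.
Within a chain it must cross every gap between layers, counting the connecting corridors as gaps.
A path that always moves forward exceeds the total length of these gaps by at most $2mL(4+8W)<\Gamma$.
A path using a corridor backwards crosses some gap three times, and so exceeds that total by more than $\Gamma$.
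Hence shortest paths move forward, and their length is as claimed.
$\Box$

\subsection{From the Mesh to Queries}

We use the lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi~\cite[Theorem~1.2]{CFKMP}, in the round-preserving form given in Section~5 of their paper.
For inner product it says the following.
\begin{quote}
Suppose each of the $\nu$ input bits of a search problem is the inner product modulo 2 of a $b$-bit string of Alice's and one of Bob's, where $b$ is at least a suitable constant times $\log\nu$.
If a public-coin protocol with $t$ messages and $C$ bits solves the problem with error $\epsilon$, then a randomized algorithm querying $O(C/b+1)$ of the $\nu$ bits in $O(t)$ rounds solves it with error $\epsilon+2^{-\Omega(b)}$.
\end{quote}
Our search problem is that of Proposition~\ref{prop:query}, with either output permitted on invalid inputs.
It has $\nu \leq n^2$.
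\medskip

\noindent
\textit{Proof of Theorem~\ref{thm:lower}:\,}
Suppose the algorithm uses energy $E$.
Alice and Bob simulate it on the maze of Proposition~\ref{prop:maze}, converting distance into rounds much as in~\cite{DasSarma12}.
They publicly choose a random column $c_A \in [n/4,3n/8)$ and a random column $c_B \in [5n/8,3n/4)$, and share the algorithm's random words.
Alice maintains the states of the processors left of $c_B$, and Bob those right of $c_A$.

Divide time into periods of $n/8$ steps.
Nothing can travel between the two columns within a period, so at its beginning Alice can compute all that column $c_A$ will do during it.
She sends Bob the time, row, and outgoing messages of every active step in that column.
Bob does the same for $c_B$, and then both can advance their states through the period.
At the end, the party holding the output recovers the parity of the sum of the values, and announces it.

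There are $O(r)$ messages.
Each of the two columns has at most $8E/n$ active steps in expectation.
Stopping when the communication exceeds 50 times the resulting bound on its expectation gives a protocol with $O((E/n+r)\log n)$ bits and error at most $1/3+1/50$.
Lifting gives an algorithm with $\rho$ rounds, $O(E/n+r)$ queries, and error below $0.4$.
By Proposition~\ref{prop:query},
\[ E=\Omega(nNK^{3/2}/\rho)=\Omega(n^2K^{0.4}/\rho), \]
which is at least $n^{2+c/r}$ for small enough $c$.
$\Box$

\section{A Matching Algorithm} \label{sec:upper}

\begin{theorem} \label{thm:upper}
There are constants $c,C>0$ such that, for $1 \leq r \leq c\sqrt{\log n/\log\log n}$ and $1 \leq s \leq n^2$, $s$ squirrels can find the distance from the start to every pixel of a maze, and mark a shortest path to the stop, in $O(rn+n^{2+C/r}/s)$ time.
The result is correct with high probability.
\end{theorem}

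We work with square grids whose edge lengths are positive even integers of size $n^{O(1)}$.
For a maze, edges between open pixels get length 2 and all others get length $2n^2$.
A \textit{search} of a square takes \textit{initial values} $a(u)$ on its boundary, each $\infty$ or an integer of magnitude $n^{O(1)}$.
It computes $\min_u\,(a(u)+d(u,v))$ at every vertex $v$, where $d$ is distance within the square.
We will search a square by cutting it into pieces, summarizing each piece by means of recursive searches, and working on the summaries at the center.

\subsection{Bundled Graphs}

A \textit{bundle} consists of a left list and a right list of vertices, each list member having a key and an integer weight.
It joins a left member $u$ to a right member $v$ whenever $\mathrm{key}(u) \geq \mathrm{key}(v)$, by an undirected edge whose length is the sum of their weights.
A \textit{bundled graph} is a union of bundles in which edges between distinct vertices have positive length and loops have nonnegative length.
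Its \textit{size} is the number of vertices plus the total length of the lists.
All numbers have magnitude $n^{O(1)}$.

Induced subgraphs are obtained by discarding list members.
One \textit{round} of Bellman--Ford relaxation, over all edges, is a fixed number of sorts and prefix minima.
For a graph of size $S$ it takes $O(\sqrt{S})$ steps on a mesh of area $O(S)$.

The summaries will have total size somewhat larger than $n$, so they must be searched in time sublinear in their size.
The next result does this using sampled hubs~\cite{UY91} and clustering by random shifts~\cite{MPX13}.

\begin{proposition} \label{prop:center}
Let $H$ be a bundled graph of size at most $M \leq n^2$, with initial values $a(u)$ at its vertices, and let $1 \leq X \leq M^{1/10}$.
With high probability, all values $\min_u\,(a(u)+d_H(u,v))$ can be found in a square of area $\tO(M^{4/3}X^3)$ at cost $(\tO(M/X),\,\tO(M^2X^5))$.
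\end{proposition}
\textit{Proof:\,}
Let $h=M^{1/3}/X$ and $S_0=M^{2/3}X^2$, ignoring rounding, and fix an optimal path to each vertex.
Make each vertex a \textit{hub} with probability $\min(1,\Theta(\log n)/h)$.
With high probability there are $\tO(M^{2/3}X)$ hubs, and they cut every fixed path into \textit{segments} of at most $h$ edges.

For each power of two $\Lambda \leq n^{O(1)}$ we form clusters as follows.
Temporarily change each edge length $w$ to $w/\Lambda+1/h$.
Each vertex $u$ draws an integer $z_u \geq 0$ with $\Pr[z_u \geq t]=2^{-t}$, and each $v$ joins the $u$ minimizing $\mathrm{dist}(u,v)-z_u$, breaking ties by index.
With high probability all $z_u$ are $O(\log n)$.
Then $O(h\log n)$ rounds find the clusters, and any two vertices of a cluster are within distance $O(\Lambda\log n)$ in $H$.

A segment with length in $(\Lambda/2,\Lambda]$ has temporary length at most 2.
It lies in one cluster if the winner at its first vertex wins by more than 4.
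This has probability at least $2^{-5}$, because $\Pr[z_u \geq t+5]=2^{-5}\Pr[z_u \geq t]$, where $t$ is the least value with which $u$ wins given the other draws.
So after $O(\log n)$ repetitions for each $\Lambda$, with high probability every segment can be assigned to a cluster of its own scale containing it.
The subgraphs induced by all the clusters have total size $\tO(M)$.
Since a fixed path is a shortest path, only $O(\log n)$ of its segments are assigned to any one cluster.

Call a cluster \textit{small} if its size is at most $S_0$, and otherwise \textit{large}.
For each hub and each small cluster containing it, make a copy of the cluster in a separate submesh and run $h$ rounds from that hub.
The copies occupy area $\tO(M^{4/3}X^3)$ and are set up by sorting, and the rounds take $O(h\sqrt{S_0})=O(M^{2/3})$ steps.
Enter the hub-to-hub lengths found into a matrix.
Compute its min-plus closure by repeated squaring, taking $\tO(M^{2/3}X)$ steps on a mesh with one entry per processor.
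Everything so far has cost $(\tO(M^{5/6}/X+M^{2/3}X^{3/2}),\,\tO(M^2X^{9/2}))$, which is within the bound.

Now run $h$ rounds on all of $H$, starting from the initial values.
Give each large cluster its own submesh, of area proportional to its size, and pack these beside the matrix.
Then repeat the following \textit{stage}.
Each large cluster, of size $S$ say, runs $\lceil M^{2/3}/\sqrt{S}\,\rceil$ rounds.
The vector of best estimates at the hubs is then multiplied by the closed matrix, using a row sweep and a column sweep, and the results are returned to the large clusters.
A stage costs $(\tO(M^{2/3}X),\,\tO(M^{5/3}))$.
After the last stage run $h$ more rounds on all of $H$.

No estimate is ever too small.
Along a fixed path, the rounds on all of $H$ handle the first and last segments.
Any run of segments between hubs that are assigned to small clusters is crossed in one stage.
A segment assigned to a large cluster of size $S$ is crossed in at most
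$\lceil h\sqrt{S}/M^{2/3}\rceil=\lceil\sqrt{S/S_0}\,\rceil \leq 2S/S_0$ stages.
Summing over the clusters, $\tO(M/S_0)=\tO(M^{1/3}/X^2)$ stages suffice.
Their total cost is $(\tO(M/X),\,\tO(M^2))$.
$\Box$

\subsection{Summarizing a Square}

Call an integer function $\phi$ \textit{feasible} if $|\phi(u)-\phi(v)| \leq d(u,v)$ wherever it is defined.
The summary below is most accurate for pairs where this is nearly an equality.

\begin{proposition} \label{prop:summary}
Let $\phi$ be feasible on the boundary of a square of side $k$, a power of 2, and let $0<\epsilon \leq 1/2$.
Using $\tO(1/\epsilon)$ searches of the square, and $\tO(1/\epsilon)$ sorts and scans of $\tO(k/\epsilon)$ words, one can build a bundled graph of size $\tO(k/\epsilon)$ on the boundary with the following properties.
Every edge from $u$ to $v$ has length at least $d(u,v)$, and any two distinct $u,v$ are joined by an edge of length at most
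\[ d(u,v)+\epsilon\,\bigl(d(u,v)-|\phi(u)-\phi(v)|\bigr). \]
\end{proposition}
\textit{Proof:\,}
Number the boundary $0,\ldots,4k$ in cyclic order, with $4k$ the same vertex as 0.
For $u_1 \leq u_2 \leq u_3 \leq u_4$, any path from $u_1$ to $u_3$ meets any path from $u_2$ to $u_4$, so
\begin{equation} \label{eq:cross}
d(u_1,u_3)+d(u_2,u_4) \geq \max\bigl(d(u_1,u_2)+d(u_3,u_4),\ d(u_1,u_4)+d(u_2,u_3)\bigr).
\end{equation}
As in~\cite{FR06}, halve $[0,4k]$ repeatedly, down to intervals of length 2.
An interval $I=[x,y]$ with midpoint $z$ has a matrix of distances, whose rows are $z,z-1,\ldots,x$ and whose columns are $z,z+1,\ldots,y$.
By (\ref{eq:cross}) it is Monge, and every pair of distinct boundary vertices occurs in some matrix.

The $O(\log k)$ levels of intervals are treated from the top down.
On reaching $I$ we know $d(x,\cdot)$ and $d(y,\cdot)$ on $I$.
At the top one search gives $d(0,\cdot)$, and the first row and column of the matrix of $I$, which are read below, supply what its halves need.
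A search with finite initial values on just one half of $I$ computes a min-plus \textit{product} of a vector with the matrix of $I$, or with its transpose.
We show in turn how to do products for many intervals at once, how to read entries using products, and which entries to read.
\medskip

\noindent\textit{Simultaneous products.}
Let $g(u,v)=(d(0,u)+d(0,v)-d(u,v))/2$, a nonnegative integer, and for $I=[x,y]$ let $g_I=g(x,y)$.
By (\ref{eq:cross}), enlarging the interval $[u,v]$ cannot increase $g(u,v)$.
Call a family of intervals of one level \textit{independent} if $2g(u,v) \leq g_I+g_{I'}$ whenever $u$ and $v$ lie in different members $I$ and $I'$.

One search does a product for every member of an independent family.
By symmetry assume the vectors are on the left halves.
With $t(u)=a(u)+d(0,u)$ we have
\[ a(u)+d(u,v)=d(0,v)+t(u)-2g(u,v). \]
Add a constant to the vector of each $I=[x,y]$ so that the minimum of $t(u)-2g(u,y)$ over its left half is $-g_I$.
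Then $t(u) \geq 2g(u,y)-g_I \geq g_I$ on that half.
For $v$ in the right half of $I$, the best $u \in I$ has $t(u)-2g(u,v) \leq -g_I$, since $g(u,v) \geq g(u,y)$.
Any $u$ in another member $I'$ has $t(u)-2g(u,v) \geq g_{I'}-(g_I+g_{I'})=-g_I$.
So the products do not interfere.

Each level can be split into $O(\log^4n)$ independent families.
List its intervals in order, with values $g_1,g_2,\ldots$, and let $w$ be a large constant times $\log n$.
For $\gamma \in \{0,\pm1,\pm2,\pm4,\ldots\}$, call $j$ \textit{$\gamma$-good} if there are $i,i'$ with
\[ j-w \leq i<j<i' \leq j+w, \qquad g_i \leq g_j+\gamma, \qquad g_{i'} \leq g_j-\gamma. \]
If $j$ and $l>j+w$ are both $\gamma$-good, then between them lie an interval of value at most $g_j-\gamma$ and one of value at most $g_l+\gamma$.
Both values bound $g(u,v)$ for $u$ in interval $j$ and $v$ in interval $l$.
Hence the $\gamma$-good indices in one residue class modulo $w+1$ form an independent family.

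Any $w$ consecutive indices include a good one.
An interior index whose value is at least that of both neighbors is 0-good.
If there is none, the values include a strictly monotone run of length at least $w/2$.
Suppose it decreases and ends at $e$; the increasing case is symmetric, with $\gamma<0$.
The earlier heights $\eta_j=g_j-g_e$ in the run are positive integers of size $n^{O(1)}$, so some $j<e$ has $\eta_{j-1} \leq 3\eta_j/2$.
This $j$ is $\gamma$-good for a power of two $\gamma \in [\eta_j/2,\eta_j]$, using $i=j-1$ and $i'=e$.
Thus $O(\log^2n)$ families remove an $\Omega(1/w)$ fraction of the list.
After $O(\log^2n)$ repetitions fewer than $w$ intervals remain, and these are taken singly.
\medskip

\noindent\textit{Reading staircases.}
A \textit{staircase} is a sequence of $O(k)$ entries of a matrix in which both the row and the column are nondecreasing.
Any staircase of a Monge matrix $A$ can be read with $O(\log k)$ products.
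Add the first and last corners of $A$ to it.
We maintain a subsequence of the staircase, initially the two corners, and know all entries on the borders of the rectangles spanned by its consecutive members.
The first border takes four products.

To refine, take the middle staircase entry of each rectangle, and let $i_t$ be its row in rectangle $t$.
Let $j_t$ be the column shared by rectangles $t$ and $t+1$.
Give the rows $i_t$ values $a_t$ satisfying
\[ a_t+A(i_t,j_t)=a_{t+1}+A(i_{t+1},j_t), \]
which involves only border entries, and give other rows the value $\infty$.
The difference $a_t+A(i_t,j)-a_{t+1}-A(i_{t+1},j)$ is nondecreasing in $j$ and is zero at $j_t$.
So row $i_t$ attains the minimum in every column of rectangle $t$, and one product reveals all these rows within their rectangles.
Another reveals the middle columns.
Now all borders are known for a subsequence twice as dense.
\medskip

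\noindent\textit{The bundles.}
For each interval and each choice of sign, consider the nonnegative Monge matrix $A(i,j)=d(i,j)\pm(\phi(i)-\phi(j))$.
Rows and columns are identified with their vertices and compared in matrix order.
Read the middle row $i_0$, let $j_0$ be a column minimizing it, and read that column.
For $i \leq i_0$ and $j \geq j_0$ let
\[ e(i,j)=d(i,j)-d(i,j_0)-d(i_0,j)+d(i_0,j_0). \]
This is unchanged if $d$ is replaced by $A$, so the choice of $j_0$ gives $e(i,j) \leq A(i,j)$.
By the Monge property $e$ is nonnegative, nonincreasing in $i$, and nondecreasing in $j$.

Take the $O(\epsilon^{-1}\log n)$ thresholds $\theta=0$ and $\theta=\lfloor(1+\epsilon)^l\rfloor \leq n^{O(1)}$.
For each, find in every row $i \leq i_0$ the last column $j_\theta(i)$ with $e(i,j) \leq \theta$.
Since $j_\theta(i)$ is nondecreasing in $i$, each step of a simultaneous binary search in these rows reads a staircase.
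Make a bundle in which row $i \leq i_0$ has key $j_\theta(i)$ and weight $d(i,j_0)-d(i_0,j_0)+\theta$, and column $j \geq j_0$ has key $j$ and weight $d(i_0,j)$.
It joins $i$ to $j$ exactly when $e(i,j) \leq \theta$, by an edge of length $d(i,j)+\theta-e(i,j) \geq d(i,j)$.
For the least such $\theta$, the excess is at most $\epsilon\,e(i,j) \leq \epsilon A(i,j)$.

Treat the quadrant $i \geq i_0$, $j \leq j_0$ symmetrically, and recurse on the blocks $i<i_0$, $j<j_0$ and $i>i_0$, $j>j_0$.
The recursion has depth $O(\log k)$.
The blocks at one depth occupy disjoint increasing ranges of rows and of columns, so their reads combine into staircases, and their bundles for one threshold have total size $O(|I|)$.
Multiplying the numbers of levels, families, depths, thresholds, binary search steps and products gives $\tO(1/\epsilon)$ searches.
Preparing each search and recording its results takes $\tO(1)$ sorts and scans.
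$\Box$

\subsection{Combining the Pieces}

Cut a square of side $k$ into $B^2$ pieces of side $k/B$, adjacent pieces sharing their boundaries.
Call the $O(kB)$ vertices on these boundaries \textit{terminals}.
Initial values may be given at any terminals, and we want $f(v)=\min_u\,(a(u)+d(u,v))$.
We maintain a feasible $\phi$ on the terminals with $0 \leq f-\phi \leq \Delta$.
At first $\phi$ is the constant $\min_u a(u)$, and $\Delta=n^{O(1)}$.

In one \textit{phase}, every piece builds its summary for $\phi$, which is feasible in the piece as well.
The summaries, each packed in a square, slide horizontally and then vertically until they abut at the center.
Their union $H$ has size $M=\tO(kB/\epsilon)$, and the movement costs $(k,kM)$.
Splitting a shortest path at its terminals, and adding the bounds of Proposition~\ref{prop:summary}, gives
\begin{equation} \label{eq:approx}
d(u,v) \ \leq\ d_H(u,v) \ \leq\ d(u,v)+\epsilon\,\bigl(d(u,v)+\phi(u)-\phi(v)\bigr)
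\end{equation}
for all terminals $u,v$.
Use Proposition~\ref{prop:center} to find $f_H(v)=\min_u\,(a(u)+d_H(u,v))$, and send back to the pieces the new function
\[ \phi'=\left\lfloor \frac{f_H+\epsilon\phi}{1+\epsilon} \right\rfloor . \]

Since $a \geq f \geq \phi$, (\ref{eq:approx}) gives $f \leq f_H \leq f+\epsilon(f-\phi)$, and hence $0 \leq f-\phi' \leq \lceil\epsilon\Delta\rceil$.
Since $f_H(v)-f_H(u) \leq d_H(u,v)$, it also gives
\[ (f_H+\epsilon\phi)(v)-(f_H+\epsilon\phi)(u) \leq (1+\epsilon)\,d(u,v). \]
Distances are integers, so $\phi'$ is feasible.
Once $\Delta \leq 1$, integrality forces $f_H=f$.
Thus $O(\log n/\log(1/\epsilon))$ phases find $f$ on the terminals, and one more search of each piece finds it everywhere.
\medskip

\noindent
\textit{Proof of Theorem~\ref{thm:upper}:\,}
First apply the above recursively, with $\epsilon=1/2$, $X=1$ and $B=2^{\lceil\sqrt{\log n\log\log n}\,\rceil}$.
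For $k \leq B^4$ use $O(k^2)$ steps of fully powered relaxation, at cost $(kB^4,k^2B^8)$.
For larger $k$ the area $\tO((kB)^{4/3})$ needed by Proposition~\ref{prop:center} fits in the square, and the cost $(T(k),E(k))$ of a search satisfies
\[ T(k) \leq \lambda\,\bigl(kB+T(k/B)\bigr), \qquad
   E(k) \leq \lambda\,\bigl(k^2B^2+B^2E(k/B)\bigr), \]
where $\lambda=\log^{O(1)}n$.
The depth is $O(\log n/\log B)$, so a search costs $(kZ,k^2Z)$, where
$Z=B^8(2\lambda)^{O(\log n/\log B)}=2^{O(\sqrt{\log n\log\log n})}$.

The recursion respects the memory limit.
Initial values for recursive searches are computed from distances in the piece, except in the last search, where they are values of $f$.
So they fit in a fixed number of words at all depths.
Only boundary data and partial summaries are kept during a recursive search.
Store those of depth $l$ in rows congruent to $l$ modulo $\log_2n$.
This affects only $\lambda$, and then each processor keeps such data for at most one depth.

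At the top level we use different parameters.
Pad the image with walls to a square of side $2n$ centered on the start, which is therefore a terminal.
Fold the padding back over the mesh, so that no pixel moves and each processor simulates a fixed number of vertices.
We may assume $r \geq 100$.
Let $Y$ be the power of 2 in $[n^{1/r},2n^{1/r})$.
For small enough $c$ we have $Y \geq Z^2$, which exceeds every fixed power of $\log n$.
Take
\[ \epsilon=1/Y, \qquad B=Y^3, \qquad X=Y^5, \qquad M=\tO(nY^4), \]
and search the pieces by the recursive method.
Then $X \leq M^{1/10}$, and the area $\tO(M^{4/3}X^3)$ is $o(n^2)$.

There are $O(r)$ phases.
In each, building the summaries costs $(\tO(nZ/Y^2),\,\tO(n^2YZ))$.
Moving them to the center and returning $\phi'$ costs $(n,\,\tO(n^2Y^4))$.
The work at the center costs $(\tO(n/Y),\,\tO(n^2Y^{33}))$.
So a phase costs $(n,n^2Y^{34})$, and the total is $(rn,n^{2+C/r})$.
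Proposition~\ref{prop:center} is used only polynomially many times, so with high probability every use succeeds.

To mark a path, each reachable pixel other than the start chooses a neighbor one step closer to the start, forming a tree.
Run the algorithm again from the stop, treating non-tree edges as walls.
A pixel is on the tree path from start to stop exactly when its two distances add up to the shortest path length.
$\Box$

\section{Time as a Function of Peak Power} \label{sec:power}

Theorems~\ref{thm:lower} and~\ref{thm:upper}, the latter with $s=n^{1+C/r}$ and $r$ rescaled by a constant, show that the least energy for time $rn$ is $n^{2+\Theta(1/r)}$ when $r$ lies between a large constant and a small multiple of $\sqrt{\log n/\log\log n}$.
In terms of peak power we have the following.

\begin{corollary}
Let $s^*=n\,2^{C'\sqrt{\log n\log\log n}}$, for a sufficiently large constant $C'$.
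The optimal time for the shortest path problem, with peak power $s$ and error probability at most $1/3$, is
\begin{enumerate}
\item $\Theta\bigl(n\log n/\log(s/n)\bigr)$ for $s^* \leq s \leq n^2$,
\item $n^{2+o(1)}/s$ for $1 \leq s \leq s^*$, and
\item $\Omega(n\sqrt{\log n}\,)$ for $1 \leq s \leq n\,2^{\sqrt{\log n}}$.
\end{enumerate}
\end{corollary}
\textit{Proof:\,}
Suppose $s \leq n^{1+\eta}$, where $\eta \geq 1/\sqrt{\log n}$, and an algorithm takes time at most $rn$, where $r \geq 1$.
Its energy is at most $rn^{2+\eta}$.
By Theorem~\ref{thm:lower}, either $r>c\sqrt{\log n} \geq c/\eta$, or $c/r \leq \eta+\log r/\log n \leq 2\eta$.
Together with the diameter bound, this shows that the time is $\Omega(n/\eta)$, giving the lower bounds in parts 1 and 3.
The lower bound in part 2 is $\Omega(n^2/s)$, since in a maze consisting of one winding corridor a constant fraction of the pixels must be inspected.

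For the upper bounds use Theorem~\ref{thm:upper}, with $r=\lceil C\log n/\log(s/n)\rceil$ in part 1 and with the largest permitted $r$ in part 2.
$\Box$
\medskip

In particular, time $O(n)$ is possible if and only if $s=n^{1+\Omega(1)}$.
With $n\log n$ squirrels, deciding whether there is a path takes $\Theta(n)$ time~\cite{Stout22}, while finding its shortest length takes $\Omega(n\sqrt{\log n}\,)$.

\section{Final Remarks} \label{sec:final}

The algorithm used only that edge lengths are positive integers of polynomial size, so it also finds least-cost paths in gray-level images.
The lower bound needs only black and white.
It also applies, for a suitable constant $c$, to marking a shortest path rather than reporting its length, because marked pixels can be counted in $O(n)$ time and $O(n^2)$ energy.

For $s<s^*$ our bounds leave a gap of up to $2^{O(\sqrt{\log n\log\log n})}$.
In particular, we have not shown that a single squirrel can finish in $O(n^2)$ time.
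For $s=n$ it would be interesting to know whether the $\Omega(n\sqrt{\log n}\,)$ bound is tight.
The lower bound stops there because each level of the chain contains four copies of the previous one, and the resulting $4^R$ must remain small compared to $K$.

Finally, randomization is used only to choose the hubs and clusters in Proposition~\ref{prop:center}.
A deterministic version of that proposition would make the entire algorithm deterministic.

\end{document}
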